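\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\calS}{\mathcal S}
\newcommand{\calR}{\mathcal R}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bC}{\mathbf C}
\newcommand{\bw}{\mathbf w}
\newcommand{\bs}{\mathbf s}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\title{\Large Distributed sufficient dimension reduction for heterogeneous machines with the minimal number of local observations}
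\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed sufficient dimension reduction is most needed when there are many machines and each holds little data. Such machines rarely share a distribution. We let them share only a $d$-dimensional central subspace, while each has its own unknown smooth link and its own unknown predictor distribution. Under the usual linearity condition, we determine exactly how many observations $m$ a machine must hold. The subspace can be estimated consistently if and only if $m\ge4$. It can be estimated at the root-$n$ rate if and only if $m\ge\max(4,d+2)$. From this threshold on, the minimax error with $p$ predictors and $n$ observations in total is of order $(p/n)^{1/2}$, as it is for homogeneous normal data with a known link. There is no restriction on the number of machines and no coverage condition, and $m$ need not grow with $p$. The estimator is based on an exactly unbiased estimating function and is asymptotically normal for fixed $p$. The requirement $m\ge d+2$ remains necessary for normal predictors, and without the linearity condition no bounded $m$ gives the root-$n$ rate.
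\end{abstract}

{\bf Key Words:} Distributed estimation; Heterogeneity; Incidental parameters; Minimax rate; Sufficient dimension reduction

\section{Introduction}
Let $Y$ be a scalar response and $X$ a $p$-dimensional predictor. Sufficient dimension reduction \citep{Li1991,Cook1998} looks for a $p\times d$ matrix $\beta$, with $d$ small, for which
$$Y\indep X\mid\beta\T X.$$
The smallest column space with this property is the central subspace, and $d$ is the structural dimension. We refer to the conditional law of $Y$ given $\beta\T X$ as the link. It is left unspecified.

Estimators of the central subspace have been built from inverse regression \citep{Li1991}, forward regression \citep{Xia2002}, semiparametric estimating equations \citep{MaZhu2012} and support vector machines \citep{PSVM}. For $n=mk$ observations stored on $k$ machines, \citet{JYY} gave two distributed versions of the last method. Their naive algorithm averages local candidate matrices, and its analysis requires $n=o(m^2)$. Their refined algorithm is aimed at systems in which the local sample size $m$ is small, and it reproduces the estimator computed from the merged sample.

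Machines that hold little data, such as phones, clinics or individual aircraft, seldom sample from the same distribution. \citet{XZF} therefore assumed that only the dimension reduction subspace is shared, and aggregated inverse regression results computed on the individual machines. In this model every machine brings two unknown functions, its link and its predictor density. For bounded $m$ this is an incidental parameter problem \citep{NS} with infinite-dimensional incidental parameters.

Earlier work on such problems mostly follows one of two routes. The first lets $m$ grow, so that the local nuisance parameters can be estimated \citep{CGL,ZCL,GuChen}. The second keeps $m$ small and restricts the links or the predictors. \citet{Ali} showed that $d+2$ observations per task are necessary and sufficient to learn a representation shared by noiseless linear classifiers, with an error bound of order roughly $k^{-1/(d+2)}$. \citet{Niu} obtained sharp rates for linear regressions whose cross-covariance vectors share a subspace, and treated certain nonlinear models with standard normal predictors. \citet{CCK} allow task-dependent single-index links under an alignment condition on their average slopes. To our knowledge, it was not known whether any bounded $m$ allows root-$n$ estimation when both the nonparametric links and the predictor distributions vary.

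We show that a bounded $m$ does suffice, and we find the smallest one. Assume the linearity condition on each machine, as in \citet{Li1991} and \citet{PSVM}. Then the minimax error behaves as follows when $k\to\infty$.
\begin{center}
\begin{tabular}{ll}
\hline
Local sample size & Minimax error\\
\hline
$m\le3$ & bounded away from zero\\
$4\le m\le d+1$ & tends to zero, but polynomially more slowly than $n^{-1/2}$\\
$m\ge\max(4,d+2)$ & of order $(p/n)^{1/2}$\\
\hline
\end{tabular}
\end{center}
With $d=2$, for example, four observations per machine give the same rate as one homogeneous sample of size $n$. This holds although no machine can estimate its link, its covariance matrix or even its mean. The lower bounds apply to all estimators, however much they communicate.

We use two estimators. The naive one averages products of normal vectors of two-point support vector machines and is consistent for $m\ge4$. The refined one uses the fact that $d+2$ points of $\R^d$ are affinely dependent. Applied to the full predictors, this dependence gives a residual with conditional mean zero, whatever the link. The main difficulty is to weight the residual so that the contributions of different machines cannot cancel. We show that four of the same observations provide such a weight.

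Several ingredients have precedents. Removing unit-specific linear coefficients by projection is due to \citet{Cham1992}, and \citet{Bonhomme} develops the general principle. \citet{GP} found irregular identification when the number of periods equals the number of such coefficients, and \citet{Cham2010} proved zero-information results for binary panels. \citet{CDKS} use four observations per cell to estimate a squared distance from independence. Outer products of gradients appear in \citet{Samarov} and \citet{Xia2002}. Products of two independent local estimates are used by \citet{Niu}, among others. The proof of Theorem~\ref{th:nolin} adapts the mixture construction of \citet{Robins}.

\section{Distributed sufficient dimension reduction revisited}
Machine $j$ holds $m$ independent observations of $(X,Y)$ from a law $P_j$, and the $k$ machines are independent. Expectation under $P_j$ is written $E_j$. There is a common subspace $\calS$ of known dimension $d<p$, with orthonormal basis $\beta$, such that under every $P_j$
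\begin{equation}\label{eq:model}
Y\indep X\mid\beta\T X\qquad\text{and}\qquad E_j(X\mid\beta\T X)\ \text{is affine in }\beta\T X .
\end{equation}
The second requirement is the linearity condition. It holds when $X$ is elliptical on each machine, with any location, scatter and radial law.

For a dividing point $y$, put $\tilde Y^{(y)}=I(Y>y)-I(Y\le y)$. We fix a probability measure $\nu$ on the dividing points. It may be uniform on finitely many points, as in ordinary slicing, or have full support.

Principal support vector machines fit a linear classifier to each $\tilde Y^{(y)}$, penalize its normal vector $\psi$ by the variance of $\psi\T X$, and add up the matrices $\psi\psi\T$. Neither way of distributing this method suits model (\ref{eq:model}) with small $m$. A local normal vector is not determined when $m\le p$. Merging the data changes the target. For instance, let $X\sim N(\sigma e_2,I_p)$ and $Y=\sigma+x_1+\varepsilon$ with independent centered noise, where $\sigma=1$ on half of the machines and $\sigma=-1$ on the rest. Every machine has central subspace $\spn(e_1)$, but the merged data have $E(Y\mid X)=x_1+\tanh x_2$.

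Let $\|\cdot\|$ be the Frobenius norm. For $p\times d$ matrices with orthonormal columns, put
$$D(B,B')=2^{-1/2}\|BB\T-B'{B'}\T\|=\|(I-BB\T)B'\|,\qquad D(B)=D(B,\beta).$$
This is a metric on the column spaces. The minimax error is
$$\calR(m,k)=\inf_{\hat B}\ \sup\ E\,D(\hat B),$$
where $\hat B$ may be any function of all the data, and the supremum is over all $(\calS,P_1,\ldots,P_k)$ satisfying Assumptions 1--4 in the Appendix. Besides (\ref{eq:model}), these ask for sub-Gaussian predictors, for some smoothness $s>1$ of $q$-dimensional projections, and that every direction of $\calS$ matter on average over the machines. They involve a regularity bound $L$ and a signal level $\kappa$.

Unless $p$ is said to be fixed, constants depend only on $(d,q,s,L,\kappa)$. One may take $q=\min(p,2d+1)$, and they are then free of $p$. In lower bounds, $L$ is understood to be large enough and $\kappa$ small enough, in terms of $(d,q,s)$ and also of $p$ when $p$ is fixed.

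\begin{theorem}\label{th:main}
Let $m_0=\max(4,d+2)$.
\begin{enumerate}
\item[(a)] For all $p$, all $k\ge1$ and all $m\ge m_0$,
$$c\min\{1,(p/n)^{1/2}\}\le\calR(m,k)\le C\min\{1,(p/n)^{1/2}\}.$$
\item[(b)] For fixed $p$ and $4\le m\le d+1$, there is $\varepsilon>0$ such that $n^{-1/2+\varepsilon}\le\calR(m,k)\le n^{-\varepsilon}$ for all large $k$.
\item[(c)] For fixed $p$ and $m\le3$, $\liminf_{k\to\infty}\calR(m,k)>0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:main} follows from Theorems~\ref{th:naive}, \ref{th:refined} and \ref{th:lower} below.

\section{Naive distributed estimation}
Each machine cuts its data into $\lfloor m/4\rfloor$ blocks of four observations. Number the observations of a block $1,\ldots,4$ and put
$$\omega=\frac14\int(\tilde Y_1^{(y)}-\tilde Y_2^{(y)})(\tilde Y_3^{(y)}-\tilde Y_4^{(y)})\,\nu(dy)\in[-1,1].$$
The maximum margin classifier for two points with different labels has a normal vector proportional to $(\tilde Y_1^{(y)}-\tilde Y_2^{(y)})(X_1-X_2)$. We multiply the normal vectors of the two pairs and favor blocks whose points are close together. Let $\phi_b$ be the $N(0,b^2I)$ density, in the dimension of its argument. For $x_1,\ldots,x_4\in\R^q$ with mean $\bar x$, define
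\begin{equation}\label{eq:H}
H_b(x_1,\ldots,x_4)=\frac{(x_1-x_2)(x_3-x_4)\T}{b^4}\int\prod_{i=1}^4\phi_b(x-x_i)\,dx .
\end{equation}
The integral equals $2^{-q}(2\pi b^2)^{-3q/2}\exp\{-\sum_i|x_i-\bar x|^2/(2b^2)\}$.

For a $p\times q$ matrix $A$ with orthonormal columns, let $\widehat M(A)$ be the average of $\omega H_b(A\T X_1,\ldots,A\T X_4)$ over all blocks of all machines. The naive estimator $\widetilde B$ minimizes
$$\widehat Q(B)=\sup_{A:\ \spn(A)\supseteq\spn(B)}\|(I-BB\T)A\widehat M(A)\|.$$
When $q=p$, each machine sends a single $p\times p$ candidate matrix, and $\widetilde B$ consists of the $d$ leading left singular vectors of their average $\widehat M(I_p)$. The choice $q<p$ makes the constants free of $p$. It requires a nonconvex search, and we make no claim about the cost of that search.

\begin{theorem}\label{th:naive}
Suppose Assumptions 1, 3 and 4 hold and $m\ge4$. Let $\gamma=\min(s-1,1)$, $0<b\le1$ and $n\ge p$. Then
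$$D(\widetilde B)\le Cb^\gamma+\xi_0,\qquad\text{where }\xi_0\ge0\text{ and }E\xi_0\le Cb^{-3q-3}(p/n)^{1/2}.$$
In particular, a suitable $b$ gives $E\,D(\widetilde B)\le C(p/n)^{\gamma/(6q+6+2\gamma)}$.
\end{theorem}

The naive estimator recovers the whole subspace and does not use the linearity condition. Its smoothing bias, however, does not average out over the machines. The next section removes this bias exactly.

\section{Refined distributed estimation}
Now let $m\ge m_0$, and cut the data of each machine into $\lfloor m/m_0\rfloor$ blocks of size $m_0$. For a candidate basis $B$ and a block, put $Z_i=B\T X_i$ and
$$\Delta=(Z_3-Z_2,\ldots,Z_{d+2}-Z_2)\in\R^{d\times d}.$$
If $\Delta$ is invertible, define
\begin{equation}\label{eq:U}
U=X_1-X_2-(X_3-X_2,\ldots,X_{d+2}-X_2)\Delta^{-1}(Z_1-Z_2).
\end{equation}
This is the error made in predicting $X_1$ from $Z_1$ by the affine map that interpolates observations $2,\ldots,d+2$. Note that $B\T U=0$.

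Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Fix also a smooth radial probability density $K$ supported in the unit ball of $\R^d$. Put $K_h(z)=h^{-d}K(z/h)$ and $\chi_h=\chi(h\|\Delta^{-1}\|^2)$. The estimating function is the $p\times d$ matrix
\begin{equation}\label{eq:Psi}
\Psi(B)=\omega\,\chi_h\,K_h(Z_1-Z_2)\,\frac{\phi_b(Z_3-Z_2)\phi_b(Z_4-Z_2)}{b^2}\;U\,(Z_3-Z_4)\T ,
\end{equation}
with $\chi_h=0$ and $\Psi=0$ if $\Delta$ is singular. Let $\widehat G(B)$ be its average over all blocks, and let $G(B)=E\widehat G(B)$.

The two pairs play different roles. Observations 1 and 2 are nearly tied in $B\T X$, so a systematic difference between their labels reveals the error in $B$, multiplied by the gradient of the local link. Observations 3 and 4 estimate the same gradient. The gradient therefore enters as a square, and all machines push $B$ in a compatible direction. The last term of (\ref{eq:U}) is small, but it makes the mean exactly zero at the truth.

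When $D(B)<1$, let $\Gamma=\Gamma(B)$ be the unique matrix with $B\T\Gamma=0$ and $\spn(B+\Gamma)=\calS$. Its singular values are the tangents of the principal angles between $\spn(B)$ and $\calS$.

\begin{proposition}\label{pr:key}
Under Assumptions 1--4, $E_j\Psi(\beta)=0$ for every $j$ and all $b,h>0$. Moreover, there are positive constants $b,h,r_0$ and $c_1<C_1$ such that, whenever $D(B)\le r_0$,
$$\tr\{\Gamma\T G(B)\}\ge c_1\|\Gamma\|^2,\qquad\|G(B)\|\le C_1\|\Gamma\|.$$
\end{proposition}

The bandwidths here are constants and do not shrink with $n$. Start from $B_{(0)}=\widetilde B$, computed with a bandwidth $b_0$, and let
\begin{equation}\label{eq:update}
B_{(t+1)}=\text{an orthonormal basis of }\spn\{B_{(t)}+\alpha\widehat G(B_{(t)})\}.
\end{equation}
Since $\Psi(BO)=\Psi(B)O$ for orthogonal $O$, the choice of basis does not affect the subspaces. In each round a machine sends one $p\times d$ matrix. The Appendix lists the steps.

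\begin{theorem}\label{th:refined}
Suppose Assumptions 1--4 hold. There are constants $b_0,b,h,\alpha,C_0$ such that, for all $p$, $k\ge1$, $m\ge m_0$ and $T\ge C_0\log n$,
$$E\,D(B_{(T)})\le C(p/n)^{1/2}.$$
\end{theorem}

For the limit law, complete $\beta$ to an orthogonal matrix $(\beta,\beta_\perp)$. For a $(p-d)\times d$ matrix $\Xi$, put $B_\Xi=(\beta+\beta_\perp\Xi)(I+\Xi\T\Xi)^{-1/2}$. Define $\Xi_{(t)}$ by $\spn(B_{(t)})=\spn(B_{\Xi_{(t)}})$, which is possible when $D(B_{(t)})<1$. Let $-J$ be the derivative at $\Xi=0$ of the map $\vect\Xi\mapsto\vect\{\beta_\perp\T G(B_\Xi)\}$, and let $\Sigma=n\cov[\vect\{\beta_\perp\T\widehat G(\beta)\}]$.

\begin{theorem}\label{th:clt}
In the setting of Theorem~\ref{th:refined}, fix $p$ and let $n\to\infty$ along any sequence with $m\ge m_0$. Then $J^{-1}$ is bounded and
$$\vect\Xi_{(T)}=J^{-1}\vect\{\beta_\perp\T\widehat G(\beta)\}+O_P(n^{-1}).$$
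If $J\to J_0$ and $\Sigma\to\Sigma_0$, then $n^{1/2}\vect\Xi_{(T)}\to N\{0,J_0^{-1}\Sigma_0(J_0^{-1})\T\}$ in distribution.
\end{theorem}

Thus there is no incidental parameter bias, even when $k$ is proportional to $n$. We do not claim that this variance is the smallest possible.

\section{Limits of distributed estimation}
The next result shows that neither the rate nor the two thresholds can be improved.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(i)] For all $p,m,k$, $\calR(m,k)\ge c\min\{1,(p/n)^{1/2}\}$.
\item[(ii)] For fixed $p$ and $m\le3$, $\liminf_{k\to\infty}\calR(m,k)>0$.
\item[(iii)] For fixed $p$ and $m\le d+1$, there is $\varepsilon>0$ such that $\calR(m,k)\ge n^{-1/2+\varepsilon}$ for all large $k$. If the supremum defining $\calR$ is restricted to machines with normal predictors, then still $n^{1/2}\calR(m,k)\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) is proved with identical machines, standard normal predictors and a known link. In part (ii), two populations of machines with different central subspaces produce exactly the same data distribution. Part (iii) rests on the fact that any values at $d+1$ generic points of $\R^d$ can be interpolated by an affine function. A small rotation of $\calS$ can then be imitated by varying the regression of $X$ on $\beta\T X$ across machines. We have not determined the exact exponent in the range $4\le m\le d+1$.

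For homogeneous data the linearity condition can be avoided by smoothing \citep{MaZhu2012}. With many heterogeneous machines it cannot.

\begin{theorem}\label{th:nolin}
Fix $p$, and drop Assumption 2 from the definition of $\calR$. Then, for all $m$ and $k$,
$$\calR(m,k)\ge c\,(nm)^{-2s/(4s+d)}.$$
Hence the root-$n$ rate then requires $n=O(m^{4s/d})$.
\end{theorem}

\section{Appendix}
\subsection{Algorithm Map}
\begin{enumerate}
\item Compute the naive estimator $B_{(0)}$ from blocks of four observations, with bandwidth $b_0$.
\item For $t=0,\ldots,T-1$: the center sends $B_{(t)}$ to the machines; each machine returns the average of (\ref{eq:Psi}) over its blocks of size $m_0$; the center averages these matrices and applies (\ref{eq:update}).
\item Return $\spn(B_{(T)})$.
\end{enumerate}

\subsection{Regularity Conditions}
Fix an integer $q$ with $\min(p,2d+1)\le q\le p$, and numbers $s>1$, $L>0$ and $\kappa>0$. Put $\jb x=(1+|x|^2)^{1/2}$ and $\gamma=\min(s-1,1)$. Let $\|\cdot\|_{C^s}$ be the H\"older norm based on derivatives up to order $\lceil s\rceil-1$. Densities of labels $\tilde y\in\{-1,1\}$ are with respect to counting measure unless stated otherwise.

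\medskip\noindent\textit{Assumption} 1. Under every $P_j$, $Y\indep X\mid\beta\T X$.

\medskip\noindent\textit{Assumption} 2. Under every $P_j$, $E_j(X\mid\beta\T X)$ is affine in $\beta\T X$.

\medskip\noindent\textit{Assumption} 3. For every $j$ and every unit vector $v$, $E_j\exp\{(v\T X)^2/L^2\}\le2$. For every $j$, every $y$ and every $p\times q$ matrix $A$ with orthonormal columns and $\spn(A)\supseteq\calS$, the pair $(A\T X,\tilde Y^{(y)})$ has a density $u$ under $P_j$ with $\|\jb x^{q+4}u(x,\pm1)\|_{C^s}\le L$.

\medskip\noindent\textit{Assumption} 4. Let $f_j$ be the density of $\beta\T X$ under $P_j$, let $\pi_{jy}(z)=f_j(z)E_j(\tilde Y^{(y)}\mid\beta\T X=z)$, and let $g_{jy}=f_j\nabla\pi_{jy}-\pi_{jy}\nabla f_j$. Then
$$\frac1k\sum_{j=1}^k\iint g_{jy}(z)g_{jy}(z)\T\,dz\,\nu(dy)\succeq\kappa I_d .$$

\begin{remark}
The vector $g_{jy}$ is $f_j^2$ times the gradient of $E_j(\tilde Y^{(y)}\mid\beta\T X=z)$. Assumption 4 thus quantifies the statement that no direction of $\calS$ is irrelevant to all the machines. It allows symmetric links, links of opposite signs and machines with no signal. Assumption 3 holds with $q=\min(p,2d+1)$ and $L$ free of $p$ if, for example, the predictors are normal with means of bounded norm and covariance eigenvalues in a fixed compact subset of $(0,\infty)$, and the functions $z\mapsto P_j(Y>y\mid\beta\T X=z)$ are bounded in $C^s$.
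\end{remark}

\subsection{Proofs of Theorems}
We write $\ave$ for $k^{-1}\sum_j\int\cdot\,\nu(dy)$ and suppress the indices $j,y$. The sub-exponential norm is $\|\cdot\|_{\psi_1}$. The upper bounds use two lemmas.

\begin{lemma}\label{le:dev}
Let $F_1,\ldots,F_N$ be independent real processes with continuous paths, indexed by a subset of a ball of constant radius in $\R^M$. Suppose $\|F_i(\theta)\|_{\psi_1}\le\sigma$ and $\|F_i(\theta)-F_i(\theta')\|_{\psi_1}\le\sigma|\theta-\theta'|$. Then
$$E\sup_\theta\Big|N^{-1}\sum_i\{F_i(\theta)-EF_i(\theta)\}\Big|\le C\sigma\{(M/N)^{1/2}+M/N\}.$$
\end{lemma}

\begin{lemma}\label{le:sig}
Suppose Assumptions 1, 3 and 4 hold. Let $(B,V)$ be a $p\times q$ matrix with orthonormal columns, and let $\calS=\spn(B+V\Theta)$ with $\|\Theta\|\le1/2$. Put $\zeta=(B+V\Theta)\T X$ and $W=V\T X$. The density of $(\zeta,W,\tilde Y^{(y)})$ has the form
$$u^0(z,w,\tilde y)=\varrho(z,w)\{1+\tilde y\eta(z)\}/2,\qquad\|\jb x^{q+4}u^0\|_{C^{1+\gamma}}\le C,\quad x=(z,w).$$
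Let $f=\int\varrho\,dw$. On $\{f>0\}$ the function $\eta$ is continuously differentiable. There put $g=f^2\nabla\eta$ and $\Omega(z)=\cov(W\mid\zeta=z)$, and put both equal to zero elsewhere. There are constants $t_0,c>0$ such that
$$\ave\int_{f\ge t_0}gg\T dz\succeq cI,\qquad\text{and on }\{f\ge t_0\},\quad\Omega\succeq cI,\quad\int\varrho^4dw\ge cf^4 .$$
\end{lemma}

We also use an identity. Let $(\zeta,\tilde Y)$ and $(\zeta',\tilde Y')$ be independent copies of a labeled random vector of any dimension. Let $f$ be the density of $\zeta$, and let $\pi(z)=f(z)E(\tilde Y\mid\zeta=z)$, $f^b=\phi_b*f$ and $\pi^b=\phi_b*\pi$. Since $\nabla_z\phi_b(z-\zeta)=b^{-2}(\zeta-z)\phi_b(z-\zeta)$,
\begin{equation}\label{eq:pair}
E\Big\{\frac{(\tilde Y-\tilde Y')(\zeta-\zeta')}{2b^2}\phi_b(z-\zeta)\phi_b(z-\zeta')\Big\}=(f^b\nabla\pi^b-\pi^b\nabla f^b)(z).
\end{equation}
If $f$ and $\pi$ are bounded in $C^{1+\gamma}$ and $b\le1$, the right side differs from $f\nabla\pi-\pi\nabla f$ by $O(b^\gamma)$, uniformly in $z$. Both have bounded $L^1$ norm, because $|\pi|\le f$.

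\begin{proof}[Proof of Theorem~\ref{th:naive}]
The function $H_b(x)=b^{-3q-2}H_1(x/b)$ has supremum and Lipschitz constant at most $Cb^{-3q-3}$. There are at least $n/8$ independent blocks. Lemma~\ref{le:dev}, applied to each entry with $\theta=A$, shows that $\xi=\sup_A\|\widehat M(A)-E\widehat M(A)\|$ satisfies $E\xi\le Cb^{-3q-3}(p/n)^{1/2}$.

Take $A=(\beta,V)$ and apply Lemma~\ref{le:sig} with $\Theta=0$. The density of $A\T X$ is $\varrho$, and
$$\varrho\nabla(\varrho\eta)-\varrho\eta\nabla\varrho=A\T\beta\,\varrho^2\nabla_z\eta .$$
The two pairs of a block are independent. So (\ref{eq:H}) and (\ref{eq:pair}), used in dimension $q$, give
\begin{equation}\label{eq:MA}
\|E\widehat M(A)-A\T\beta M_A\beta\T A\|\le Cb^\gamma,\qquad M_A=\ave\iint\varrho^4\,\nabla\eta\nabla\eta\T\,dz\,dw .
\end{equation}
By Lemma~\ref{le:sig}, $M_A\succeq cI_d$. Since $\widehat M(AO)=O\T\widehat M(A)O$ for orthogonal $O$, a bound of the form (\ref{eq:MA}) holds for every $A$ whose span contains $\calS$.

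Put $\epsilon=\xi+Cb^\gamma$. For such $A$ we have $AA\T\beta=\beta$, and hence $\widehat Q(\beta)\le\epsilon$. Since $q\ge\min(p,2d)$, there is an $A$ whose span contains both $\calS$ and $\spn(\widetilde B)$. The rows of $\beta\T A$ are orthonormal, so
$$\epsilon\ge\widehat Q(\widetilde B)\ge\|(I-\widetilde B\widetilde B\T)\beta M_A\beta\T A\|-\epsilon\ge cD(\widetilde B)-\epsilon .$$
This is the first claim. For the second, take $b=(p/n)^{1/(6q+6+2\gamma)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:key}]
\emph{Step 1: exact unbiasedness.} We can write $U=\sum_ia_iX_i$, where the scalars $a_i$ depend only on $Z_1,\ldots,Z_{d+2}$ and satisfy $\sum_ia_i=0$ and $\sum_ia_iZ_i=0$. Let $B=\beta$ and condition on all the $(Z_i,Y_i)$ of the block. By Assumptions 1 and 2, the conditional mean of $X_i$ is an affine function of $Z_i$, the same function for every $i$. So $U$ has conditional mean zero. All other factors in (\ref{eq:Psi}) are fixed by the conditioning, which proves $E_j\Psi(\beta)=0$.

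\emph{Step 2: reduction to $q$ dimensions.} Let $\|\Gamma\|\le1/2$, and let $v\in\R^p$ be a unit vector. Choose a $p\times q$ matrix $(B,V)$ with orthonormal columns whose span contains $\calS$ and $v$. Then $\Gamma=V\Theta$ with $\|\Theta\|=\|\Gamma\|$. We use the notation of Lemma~\ref{le:sig}. The density of $(B\T X,W,\tilde Y^{(y)})$ is
$$u(z,w,\tilde y)=u^0(z+\Theta\T w,w,\tilde y).$$
Put $\|u\|_*=\max_{\tilde y}\|\jb x^{q+3}u\|_{C^\gamma}$ and $\dot u=w\T\Theta\nabla_zu^0$. We have
$$u-u^0=\int_0^1w\T\Theta\,\nabla_zu^0(z+t\Theta\T w,w,\tilde y)\,dt,$$
and these shears change $\jb x$ by a bounded factor. The bound on $u^0$ in Lemma~\ref{le:sig} therefore gives
\begin{equation}\label{eq:shear}
\begin{gathered}
\|u-u^0\|_*\le C\|\Theta\|,\qquad|u-u^0-\dot u|\le C\|\Theta\|^{1+\gamma}\jb x^{-q-2},\\
|\nabla_zu-\nabla_zu^0|\le C\|\Theta\|^\gamma\jb x^{-q-3}.
\end{gathered}
\end{equation}

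In $V\T\Psi(B)$, replace $\omega$ by $(\tilde y_1-\tilde y_2)(\tilde y_3-\tilde y_4)/4$. The result is a fixed function of $(z_i,w_i,\tilde y_i)_{i\le m_0}$, because $V\T U$ is (\ref{eq:U}) with $W_i$ in place of $X_i$. Let $\calM_h(u_1,\ldots,u_{m_0})$ be its integral against $\prod_iu_i(z_i,w_i,\tilde y_i)$. This is a multilinear form. Writing $\calM_h(u)$ when all arguments equal $u$, we have
$$V\T G(B)=\ave\calM_h(u).$$
Define $\calM_0$ in the same way, with $V\T U$ replaced by $w_1-w_2$, $\chi_h$ by $1$, and $K_h$ by the point mass at zero.

\begin{lemma}\label{le:multi}
For each $b$, $\|(\calM_h-\calM_0)(u_1,\ldots,u_{m_0})\|\le\tau_b(h)\prod_i\|u_i\|_*$, where $\tau_b(h)$ does not depend on the $u_i$ and tends to zero as $h\to0$.
\end{lemma}

\emph{Step 3: the leading term.} By (\ref{eq:pair}), $\calM_0(u)=\int c_u(z)g_u^b(z)\T dz$. Here $g_u^b$ is the right side of (\ref{eq:pair}) for the $(z,\tilde y)$ marginal of $u$, and
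$$c_u(z)=\frac12\sum_{\tilde y_1,\tilde y_2}\iint(w_1-w_2)(\tilde y_1-\tilde y_2)\,u(z,w_1,\tilde y_1)\,u(z,w_2,\tilde y_2)\,dw_1dw_2 .$$
The product form of $u^0$ gives $c_{u^0}=0$, so $\calM_0(u^0)=0$. Also $E_j(W\mid\zeta,\tilde Y^{(y)})$ is affine in $\zeta$, so the argument of Step 1 gives $\calM_h(u^0)=0$. Replacing $u^0$ by $u$ in one argument at a time, Lemma~\ref{le:multi} and (\ref{eq:shear}) yield
\begin{equation}\label{eq:tele}
\|\calM_h(u)-\calM_0(u)\|=\|(\calM_h-\calM_0)(u)-(\calM_h-\calM_0)(u^0)\|\le C\tau_b(h)\|\Theta\| .
\end{equation}

By (\ref{eq:shear}), $c_u$ differs in $L^1$ by $O(\|\Theta\|^{1+\gamma})$ from
$$\dot c(z)=\sum_{\tilde y_1,\tilde y_2}\iint(w_1-w_2)(\tilde y_1-\tilde y_2)\,\dot u(z,w_1,\tilde y_1)\,u^0(z,w_2,\tilde y_2)\,dw_1dw_2,$$
and $\int|\dot c|\le C\|\Theta\|$. If $f(z)=0$, then $\dot c(z)=0$. If $f(z)>0$, then
$$\dot u=(w\T\Theta\nabla_z\varrho)(1+\tilde y\eta)/2+\varrho\,\tilde y\,(w\T\Theta\nabla\eta)/2 .$$
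Summation over the labels removes the first term from $\dot c$. The second term gives
$$\dot c(z)=\iint(w_1-w_2)w_1\T\varrho(z,w_1)\varrho(z,w_2)\,dw_1dw_2\ \Theta\nabla\eta(z)=\Omega(z)\Theta g(z).$$
By (\ref{eq:pair}) and the last bound in (\ref{eq:shear}), $\sup|g_u^b-g|\le C(b^\gamma+\|\Theta\|^\gamma)$ for $b\le1$. Together with (\ref{eq:tele}), this shows that
\begin{equation}\label{eq:main}
\Big\|V\T G(B)-\ave\int\Omega\,\Theta gg\T dz\Big\|\le C\|\Theta\|\{b^\gamma+\tau_b(h)+\|\Theta\|^\gamma\},
\end{equation}
where $C$ depends on neither $b$ nor $h$.

\emph{Step 4: positivity.} Every machine contributes a nonnegative amount to the next display, and Lemma~\ref{le:sig} gives
$$\tr\Big(\Theta\T\ave\int\Omega\,\Theta gg\T dz\Big)=\ave\int(\Theta g)\T\Omega(\Theta g)\,dz\ge2c_1\|\Theta\|^2$$
for a constant $c_1>0$ free of $b$ and $h$. Choose $b$, then $h$, then $r_0$ so small that the right side of (\ref{eq:main}) is at most $c_1\|\Theta\|$. Since $\Gamma\T G(B)=\Theta\T V\T G(B)$, the first inequality of the proposition follows.

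Since $B\T G(B)=0$ and $v\in\spn(B,V)$, we also have $|v\T G(B)|\le\|V\T G(B)\|\le C\|\Theta\|$. The unit vector $v$ was arbitrary and $G(B)$ has $d$ columns, so the second inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:refined}]
We may assume $n\ge p$, since $D\le d^{1/2}$. Take $b,h$ from Proposition~\ref{pr:key}. The functions $\chi_h$ and $\chi_h\Delta^{-1}$ vanish near singular $\Delta$, and all their derivatives are bounded. Hence
\begin{equation}\label{eq:smooth}
\Psi(B)=\sum_{i\le m_0}X_i\,\ell_i(B\T X_1,\ldots,B\T X_{m_0},\omega)\T,
\end{equation}
where the $\R^d$-valued functions $\ell_i$ are bounded and have bounded derivatives of every order in the $B\T X_l$. A product of two sub-Gaussian variables is sub-exponential. So Lemma~\ref{le:dev} applies to the entries of $v\T\Psi(B)$, with $\theta=(v,B)$ and $|v|=1$. There are at least $n/(2m_0)$ blocks, and we obtain
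$$E\xi_1\le C(p/n)^{1/2},\qquad\xi_1=\sup_B\|\widehat G(B)-G(B)\| .$$

Put $\alpha=c_1/C_1^2$ and $\rho_1=(1-c_1^2/C_1^2)^{1/2}$. For $D(B)\le r_0$, Proposition~\ref{pr:key} gives $\|\Gamma-\alpha G(B)\|\le\rho_1\|\Gamma\|$. Let $B^+$ be the update of $B$. The singular values of $B+\alpha\widehat G(B)$ are at least one, because $B\T\widehat G(B)=0$. Also $(I-\beta\beta\T)(B+\Gamma)=0$. Therefore
$$D(B^+)\le\|(I-\beta\beta\T)\{B+\alpha\widehat G(B)\}\|\le\|\alpha\widehat G(B)-\Gamma\|\le\rho_1\|\Gamma\|+\alpha\xi_1 .$$
Now $\|\Gamma\|\le D(B)/\{1-D(B)^2\}^{1/2}$. After decreasing $r_0$, there is thus a constant $\rho\in(\rho_1,1)$ with $D(B^+)\le\rho D(B)+\alpha\xi_1$ whenever $D(B)\le r_0$.

On the event that $D(B_{(0)})\le r_0$ and $\alpha\xi_1\le(1-\rho)r_0$, all iterates stay within $r_0$ of $\calS$, and
\begin{equation}\label{eq:iter}
D(B_{(t)})\le\rho^tr_0+\alpha\xi_1/(1-\rho).
\end{equation}
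Choose $b_0$ so that the term $Cb_0^\gamma$ in Theorem~\ref{th:naive} is at most $r_0/2$. By Markov's inequality, the event fails with probability at most $C(p/n)^{1/2}$. Choose $C_0$ so that $\rho^{\lfloor T/2\rfloor}\le1/n$, and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
We regard $J$ as an operator on matrices. By (\ref{eq:smooth}), the first two derivatives of $\Xi\mapsto\Psi(B_\Xi)$ on $\|\Xi\|\le1$ are bounded by $C(1+\sum_i|X_i|)^3$. Taylor's formula and Chebyshev's inequality give, uniformly on this ball,
$$\beta_\perp\T\widehat G(B_\Xi)=\beta_\perp\T\widehat G(\beta)-J\Xi+O_P(n^{-1/2})\|\Xi\|+O_P(1)\|\Xi\|^2 .$$
Here $\widehat G(\beta)=O_P(n^{-1/2})$, as it has mean zero. The relation $B_\Xi\T\widehat G(B_\Xi)=0$ gives $\beta\T\widehat G(B_\Xi)=-\Xi\T\beta_\perp\T\widehat G(B_\Xi)$.

In the same way $G(B_\Xi)=-\beta_\perp J\Xi+O(\|\Xi\|^2)$, while $\Gamma(B_\Xi)=-\beta_\perp\Xi+O(\|\Xi\|^2)$. Letting $\Xi\to0$ in $\|\Gamma-\alpha G\|\le\rho_1\|\Gamma\|$ shows that $I-\alpha J$ has operator norm at most $\rho_1$. In particular $J^{-1}$ is bounded.

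By (\ref{eq:iter}), $\sup_{t\ge T/2}\|\Xi_{(t)}\|=O_P(n^{-1/2})$. With $F=B_\Xi+\alpha\widehat G(B_\Xi)$, the update sends $\Xi$ to $\beta_\perp\T F(\beta\T F)^{-1}$. Hence, uniformly in $t\ge T/2$,
$$\Xi_{(t+1)}=(I-\alpha J)\Xi_{(t)}+\alpha\beta_\perp\T\widehat G(\beta)+O_P(n^{-1}).$$
Iterating $\lfloor T/2\rfloor$ times gives the expansion. Finally, $\widehat G(\beta)$ is an average of order $n$ independent centered terms with bounded third moments, so Lyapunov's theorem gives the limit law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Choose $y_-<y_+$ with $\nu([y_-,y_+))\ge1/2$. We let $Y$ take these two values and identify it with a label $\tilde y=\pm1$. Densities are now taken relative to the law $\mu$ under which $X\sim N(0,I_p)$ and $\tilde y$ is an independent fair sign. Let $z$ denote the first $d$ coordinates of $x$. Fix a smooth, compactly supported, nonzero function $\eta$ on $\R^d$ with $|\eta|\le1/4$. It is not constant in any direction, so $\int\phi_1^4\nabla\eta\nabla\eta\T$ is positive definite.

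\emph{Part (i).} Let $w$ be the last $p-d$ coordinates. Give every machine the density $1+\tilde y\eta(z+e_1\theta\T w)$, where $\theta\in\{-a,a\}^{p-d}$ and $a=c\min(n^{-1/2},p^{-1/2})$. Assumptions 1--4 hold. The subspaces for $\theta$ and $\theta'$ are at distance at least $c'|\theta-\theta'|$, and hence at least $c'a(p-d)^{-1/2}$ times the Hamming distance. For neighboring $\theta,\theta'$, the Kullback--Leibler divergence between the data laws is at most $Cna^2\le1/2$. By Assouad's lemma \citep[Theorem 2.12]{Tsybakov}, every estimator of $\theta$ then has maximal expected Hamming error at least $(p-d)/4$. Apply this to the $\theta$ whose subspace is nearest to $\hat B$. It gives $\calR\ge c''a(p-d)^{1/2}$, and $p-d\ge p/(d+1)$.

\emph{Two priors.} For the remaining bounds, we draw $P_1,\ldots,P_k$ independently from a prior $\Pi_0$ or from a prior $\Pi_1$. Suppose that under $\Pi_i$ the assumptions hold for a subspace $\calS^i$ with probability at least $7/8$. Suppose also that the two resulting data laws are within $1/2$ in total variation. Then
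\begin{equation}\label{eq:fuzzy}
\calR\ge D(\calS^0,\calS^1)/16 .
\end{equation}
Indeed, the test that picks the subspace nearer to $\hat B$ errs with probability at least $1/4$ under one of the priors. Under that prior, with probability at least $1/8$, the assumptions hold and the loss is at least $D(\calS^0,\calS^1)/2$.

\emph{Part (ii).} Let $t(x)=(\cos x-e^{-1/2})/8$, an even function with standard normal mean zero. Let $\eta_1$ be chosen like $\eta$ but on $\R^{d-1}$, with $\eta_1=0$ if $d=1$. With independent fair signs $\sigma_1,\sigma_2$, let $\Pi_0$ choose with equal probability among the densities
$$1+\sigma_1t(x_1)+\sigma_2\tilde y/4,\qquad1+\sigma_1t(x_{d+1}),\qquad1+\tilde y\eta_1(x_2,\ldots,x_d).$$
Let $\Pi_1$ be obtained by exchanging $x_1$ and $x_{d+1}$. Put $\calS^0=\spn(e_1,e_2,\ldots,e_d)$ and $\calS^1=\spn(e_{d+1},e_2,\ldots,e_d)$.

On every machine the coordinates of $X$ are independent and symmetric, and Assumptions 1--3 hold. For the first type, $E(\tilde Y\mid X)=\sigma_2/[4\{1+\sigma_1t(x_1)\}]$, which depends on $x_1$. The third type supplies the other $d-1$ directions. By the law of large numbers, Assumption 4 holds with probability tending to one.

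For $m\le3$ observations from one machine, all terms of odd degree in $(\sigma_1,\sigma_2)$ average to zero. So the averaged joint densities of the first two types add up to
$$2+\sum_{i<l}\{t(x_{i,1})t(x_{l,1})+t(x_{i,d+1})t(x_{l,d+1})+\tilde y_i\tilde y_l/16\}.$$
This is unchanged by the exchange, and so is the third type. The two data laws coincide, and (\ref{eq:fuzzy}) applies.

\emph{Part (iii).} Let $w=x_{d+1}$. Let $Q_\delta$ be the law with density $1+\tilde y\eta(z+\delta we_1)$. Its subspace is $\calS_\delta=\spn(e_1+\delta e_{d+1},e_2,\ldots,e_d)$. For the $m$ observations of a machine, let $\bw=(w_1,\ldots,w_m)\T$, and let $\bs$ have entries
$$s_i=\tilde y_i\,\partial_1\eta(z_i)\prod_{l\ne i}\{1+\tilde y_l\eta(z_l)\}.$$
We identify laws with their densities and write $\|\cdot\|_2$ for the norm of $L^2(\mu^{\otimes m})$. By Taylor's formula,
\begin{equation}\label{eq:score}
\|Q_\delta^{\otimes m}-Q_0^{\otimes m}-\delta\,\bw\T\bs\|_2\le C\delta^2 .
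\end{equation}

Put $\tilde z=(1,z\T)\T$ and fix a small $\epsilon_0>0$. Let $\calN$ be the family of densities
$$r=a(z)\exp\{w\,\theta\T\tilde z-(\theta\T\tilde z)^2/2\}\,\big[1+\tilde y\{\eta(z)+\vartheta\T\tilde z\,\partial_1\eta(z)\}\big],\qquad|\theta|,|\vartheta|\le\epsilon_0 .$$
Here $\int a\phi_1=1$, and $a$ is of one of two kinds. Either $a\propto\exp(\tilde z\T\Lambda\tilde z)$ for a symmetric $\Lambda$ with $\|\Lambda\|\le\epsilon_0$, in which case $X$ is normal. Or $1/2\le a\le2$, and the derivatives of $a$ of each order $1\le i\le\lceil s\rceil$ are bounded by $\jb z^i$.

Under $r$, the law of $w$ given $(z,\tilde y)$ is $N(\theta\T\tilde z,1)$, so Assumptions 1 and 2 hold for $\calS_0$. Let $r_\delta$ be the image of $r$ under $(z,w)\mapsto(z-\delta we_1,w)$, for $0\le\delta\le\epsilon_0$. It satisfies Assumptions 1 and 2 for $\calS_\delta$. The density $r_\delta$, its derivatives in $x$ up to order $\lceil s\rceil$, and its derivative in $\delta$ are bounded by a fixed polynomial times $\exp(C\epsilon_0|x|^2)$. For small $\epsilon_0$, Assumption 3 therefore holds with a fixed $L$, and
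\begin{equation}\label{eq:rdelta}
\|r_\delta^{\otimes m}-r^{\otimes m}\|_2\le C\delta .
\end{equation}

\begin{lemma}\label{le:approx}
Let $m\le d+1$ and $0<\epsilon<1$. There is a finite signed measure $\lambda$ on $\calN$, with total mass zero, such that
$$\Big\|\bw\T\bs-\int r^{\otimes m}\,d\lambda(r)\Big\|_2\le\epsilon .$$
It can be chosen with total variation $|\lambda|\le C\epsilon^{-C}$. Alternatively, it can be chosen to be carried by laws with normal predictors.
\end{lemma}

Let $\lambda=\lambda_+-\lambda_-$ be the Jordan decomposition, and let $\lambda_-^\delta$ be the image of $\lambda_-$ under $r\mapsto r_\delta$. Writing $[Q]$ for the point mass at $Q$, define
$$\Pi_0=\frac{[Q_0]+\delta\lambda_+}{1+\delta|\lambda|/2},\qquad\Pi_1=\frac{[Q_\delta]+\delta\lambda_-^\delta}{1+\delta|\lambda|/2}.$$
Suppose that
\begin{equation}\label{eq:small}
\delta\le\epsilon_0,\qquad\delta(1+|\lambda|)\le\epsilon .
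\end{equation}
The point masses then have weight at least $2/3$. With probability tending to one, at least half of the machines have law $Q_0$, respectively $Q_\delta$, and Assumption 4 holds.

By (\ref{eq:score}), (\ref{eq:rdelta}) and Lemma~\ref{le:approx}, the two mixture densities of one machine's data differ in $L^2$ by at most $\delta\epsilon+C\delta^2(1+|\lambda|)\le C\delta\epsilon$. Both are at least $(2/3)(3/4)^m$, so their $\chi^2$ divergence is at most $C\delta^2\epsilon^2$. Take $\delta=c/(\epsilon k^{1/2})$ with $c$ small. The $\chi^2$ divergence for $k$ machines is then at most one, so the total variation distance is at most $1/2$. By (\ref{eq:fuzzy}),
$$\calR\ge c'/(\epsilon k^{1/2}),$$
where $c'$ does not depend on $\epsilon$.

With $|\lambda|\le C\epsilon^{-C}$, condition (\ref{eq:small}) holds for large $k$ when $\epsilon$ is a sufficiently small negative power of $k$. This proves the first claim. With normal predictors, (\ref{eq:small}) holds for each fixed $\epsilon$ and large $k$. So $\liminf k^{1/2}\calR\ge c'/\epsilon$ for every $\epsilon$, which proves the second.
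\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nolin}]
Keep the notation of part (iii), but change $\mu$ so that $w$ has a smooth density supported in $[-1,1]$. Let $\Pi_1$ be the point mass at $\bar r=1+\tilde y\eta(z+\delta we_1)$. Let $\eta_0(z)$ be the mean of $\eta(z+\delta we_1)$ over $w$, and put $\dot\eta=\{\eta(z+\delta we_1)-\eta_0(z)\}/\delta$. This function has mean zero in $w$. On $|w|\le1$, it and its derivatives are bounded uniformly in $\delta\le1$.

Choose a smooth $\psi$ supported in $(-1,1)^d$ with $\sum_{v\in\mathbb Z^d}\psi(z-v)^2=1$. For a small $h$ and independent fair signs $\sigma_v$, put $\xi_\sigma(z)=h^s\sum_v\sigma_v\psi(z/h-v)$ and $\delta=h^{2s}$. Let $\Pi_0$ be the law of
$$r_\sigma=\{1+\dot\eta(z,w)\xi_\sigma(z)\}\,[1+\tilde y\{\eta_0(z)+\xi_\sigma(z)\}].$$
The function $\xi_\sigma$ is bounded in $C^s$, and its gradient is $O(h^{s-1})$. So for small $h$, Assumptions 1, 3 and 4 hold under $\Pi_0$ for $\calS_0$ and under $\Pi_1$ for $\calS_\delta$. Since $E\xi_\sigma=0$ and $E\xi_\sigma^2=\delta$, we have $Er_\sigma=\bar r$.

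With $\sigma'$ an independent copy of $\sigma$,
$$1+\chi^2(Er_\sigma^{\otimes m},\bar r^{\otimes m})=E(1+F)^m\le Ee^{mF},\qquad F=\int\frac{(r_\sigma-\bar r)(r_{\sigma'}-\bar r)}{\bar r}\,d\mu .$$
Split $F=\sum_vF_v$ according to the cubes $z\in h(v+[0,1)^d)$, and let $\mu_v\le h^d$ be the probability of cube $v$. Each $F_v$ has mean zero, is bounded by $Ch^{2s}\mu_v$, and depends only on the signs at the vertices of its cube. The $F_v$ are thus independent within each of the $2^d$ classes of $v$ modulo $2$. H\"older's inequality and Hoeffding's lemma give
$$Ee^{mF}\le\exp\Big(Cm^2h^{4s}\sum_v\mu_v^2\Big)\le\exp(Cm^2h^{4s+d}).$$
For $h=c(km^2)^{-1/(4s+d)}$ with $c$ small, the $\chi^2$ divergence for $k$ machines is at most one. Now (\ref{eq:fuzzy}) gives $\calR\ge c'h^{2s}$, and $km^2=nm$.
\end{proof}

\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma~\ref{le:dev}]
We use Bernstein's maximal inequality \citep[Lemmas 2.2.10 and 2.2.11]{VW}. Given at most $e^H$ averages, $H\ge1$, each of $N$ independent centered terms with $\psi_1$ norm at most $\sigma'$, the expected maximum of their absolute values is at most $C\sigma'\{(H/N)^{1/2}+H/N\}$. For $l\ge0$, take a $2^{-l}$-net of the index set with at most $e^{CM(l+1)}$ points. Apply the inequality to the values on the first net, and to the increments between each net point and its nearest point in the previous net. At level $l$ we have $H=CM(l+1)$ and $\sigma'=C\sigma2^{-l}$. Summing over $l$ proves the lemma.
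\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:sig}]
The vector $(\zeta,W)$ is a shear of $(B,V)\T X$ with $\|\Theta\|\le1/2$, so the bound on $u^0$ follows from Assumption 3. We have $\zeta=R\T\beta\T X$ with $R=\beta\T(B+V\Theta)$ and $R\T R=I+\Theta\T\Theta$. Hence $\zeta$ determines $\beta\T X$, and Assumption 1 gives the product form. With $\pi=\sum_{\tilde y}\tilde y\int u^0dw$, we have $\eta=\pi/f$ on $\{f>0\}$ and $g=f\nabla\pi-\pi\nabla f$.

The singular values of $R$ lie in $[1,2]$, and $g(R\T z)=|\det R|^{-2}R^{-1}g_{jy}(z)$. So Assumption 4 gives $\ave\int gg\T\succeq2cI$ for some constant $c>0$. Since $|\pi|\le f$ and $|\nabla f|+|\nabla\pi|\le C\jb z^{-d-4}$, we have $|g|\le Cf\jb z^{-d-4}$. The set $\{f<t_0\}$ thus contributes at most $Ct_0^2I$. This proves the first inequality for small $t_0$.

Let $f(z)\ge t_0$, and let $v$ be a unit vector. The conditional density of $v\T W$ given $\zeta=z$ is at most $C/t_0$. A density bounded by $M$ has variance at least $1/(12M^2)$, which gives the bound on $\Omega$. Finally, the decay of $\varrho$ provides a ball of constant radius on which $\int\varrho(z,w)\,dw\ge t_0/2$. By Jensen's inequality, $\int\varrho^4dw$ is bounded below by a positive constant. As $f\le C$, the last inequality follows after decreasing $c$.
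\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:multi}]
Assume $\|u_i\|_*\le1$, so that $|u_i|\le\jb{x_i}^{-q-3}$. The factor $b^{-2}\phi_b(z_3-z_2)\phi_b(z_4-z_2)(z_3-z_4)$ is bounded by a constant $C_b$ and does not involve $x_1$. Uniformly in $z_2$ and $h$,
$$\int K_h(z_1-z_2)(1+|w_1|)\jb{x_1}^{-q-3}dx_1\le C .$$
We pass from $\calM_h$ to $\calM_0$ in three steps.

First, where $\chi_hK_h\ne0$, we have $|\Delta^{-1}(z_1-z_2)|\le h^{1/2}$. So $V\T U$ differs from $w_1-w_2$ by at most $h^{1/2}\sum_{i\ge3}|w_i-w_2|$, and replacing it costs at most $CC_bh^{1/2}$.

Second, $\chi_h$ does not involve $x_1$. Replacing it by $1$ costs at most
$$CC_b\int(1-\chi_h)\prod_{i\ge2}\jb{x_i}^{-q-2}dx_i .$$
This tends to zero by dominated convergence, since $\Delta$ is invertible almost everywhere.

Third, $z_1$ now appears only in $K_h$ and $u_1$. The functions $\int u_1\,dw_1$ and $\int w_1u_1\,dw_1$ of $z_1$ are bounded in $C^\gamma$. So replacing $K_h$ by the point mass costs at most $CC_bh^\gamma$.
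\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:approx}]
Let $\bZ$ be the $m\times(d+1)$ matrix with rows $\tilde z_i\T$, and let $\bC=\bZ\T\bZ$. Differentiation at $\theta=\vartheta=0$ gives
\begin{equation}\label{eq:mixed}
\partial_{\theta_i}\partial_{\vartheta_l}\,r^{\otimes m}=a^{\otimes m}\,(\bZ\T\bw)_i\,(\bZ\T\bs)_l .
\end{equation}
The mixed difference quotient with step $t\le\epsilon_0$ approximates (\ref{eq:mixed}) within $Ct$ in $L^2$, uniformly in $a$. It is the integral of $r^{\otimes m}$ against a signed measure with mass zero and total variation $4t^{-2}$.

\emph{Step 1: interpolation.} For $0<\tau<1$, define a smooth function on the symmetric matrices by
$$F(\bC)=\chi(\tau^2\|\bC\|^2)\,\bC(\bC^2+\tau^2I)^{-1}.$$
Then $\bZ F(\bC)\bZ\T=\chi(\tau^2\|\bC\|^2)(\bZ\bZ\T)^2\{(\bZ\bZ\T)^2+\tau^2I\}^{-1}$. This matrix lies between $0$ and $I_m$. It is within $\tau$ of $I_m$ in operator norm, unless $\|\bC\|>1/(2\tau)$ or the smallest eigenvalue of $\bZ\bZ\T$ is below $\tau^{1/2}$.

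The first exception has probability $O(\tau)$. In the second, some row of $\bZ$ is within $m^{1/2}\tau^{1/4}$ of the span of the other rows. Because $m\le d+1$, that span lies in a hyperplane of $\R^{d+1}$. For every unit vector $v$, the normal variable $v\T\tilde z$ has second moment one, so $P(|v\T\tilde z|\le t)\le Ct$. The second exception therefore has probability $O(\tau^{1/4})$.

The vector $\bs$ is bounded, and $\bw$ is standard normal and independent of $(\bZ,\bs)$. Hence
\begin{equation}\label{eq:interp}
\Big\|\bw\T\bs-\sum_{i,l}F_{il}(\bC)(\bZ\T\bw)_i(\bZ\T\bs)_l\Big\|_2\le C\tau^{1/8}.
\end{equation}
Take $\tau=c\epsilon^8$, so that this is at most $\epsilon/3$. In view of (\ref{eq:mixed}), it remains to express each $F_{il}(\bC)$ through the functions $a^{\otimes m}$.

\emph{Step 2: normal predictors.} For $a$ of the first kind, $a^{\otimes m}$ is proportional to $\exp\{\tr(\Lambda\bC)\}$. Weight the law of $\bC$ by $1+\|\bC\|^2$. These exponentials span a dense subspace of the resulting $L^2$ space. Indeed, a function orthogonal to all of them defines a signed measure whose Laplace transform exists and vanishes near the origin, and such a measure is zero.

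Given $\bZ$, the second moment of $(\bZ\T\bw)_i(\bZ\T\bs)_l$ is at most $C\|\bC\|^2$. So the sum in (\ref{eq:interp}) is within $\epsilon/3$ of a finite combination of derivatives (\ref{eq:mixed}). Replacing these by difference quotients with a small enough step proves the last assertion of the lemma.

\emph{Step 3: polynomial total variation.} Put $\varphi_\Lambda(z)=\exp(\mathrm i\,\tilde z\T\Lambda\tilde z)$. Fourier inversion on the symmetric matrices gives
$$F_{il}(\bC)=\int\hat F_{il}(\Lambda)\,\varphi_\Lambda^{\otimes m}\,d\Lambda .$$
The function $F$ is supported in a ball of radius $1/\tau$, and each of its derivatives is bounded by a power of $1/\tau$, up to a constant. Hence, for some constant $C_2$,
$$\int|\hat F_{il}(\Lambda)|(1+\|\Lambda\|)^{m\lceil s\rceil}d\Lambda\le C\tau^{-C_2}.$$

The map $(t_1,t_2)\mapsto(1+t_1\operatorname{Re}\varphi_\Lambda+t_2\operatorname{Im}\varphi_\Lambda)^{\otimes m}$ is a polynomial of degree $m$. Its homogeneous part of degree $m$, evaluated at $(1,\mathrm i)$, is $\varphi_\Lambda^{\otimes m}$. Interpolate this polynomial on the grid $\{0,t,\ldots,mt\}^2$ with $t=c(1+\|\Lambda\|)^{-\lceil s\rceil}$. For small $c$, the function $1+t_1\operatorname{Re}\varphi_\Lambda+t_2\operatorname{Im}\varphi_\Lambda$ at each grid point is a bounded positive multiple of an $a$ of the second kind. So $\varphi_\Lambda^{\otimes m}$ is a combination of $(m+1)^2$ functions $a^{\otimes m}$, with coefficients of size at most $C(1+\|\Lambda\|)^{m\lceil s\rceil}$.

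Taking real parts, $F_{il}(\bC)$ is the integral of $a^{\otimes m}$ against a signed measure of total variation at most $C\tau^{-C_2}$. Now replace the derivatives (\ref{eq:mixed}) by difference quotients with step $c\epsilon\tau^{C_2}$. This adds an error of at most $\epsilon/3$. It produces a measure $\lambda$ with mass zero and $|\lambda|\le C\epsilon^{-2}\tau^{-3C_2}\le C\epsilon^{-C}$.
\end{proof}

\end{document}
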